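\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vm}{v_{\max}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Safety and Convergence for Two Families of Lane-Free Cruise Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Karafyllis, Theodosis and Papageorgiou designed Newtonian and pseudo-relativistic cruise controllers for finitely many vehicles that follow the bicycle kinematic model on a straight lane-free road of constant width, share a speed set-point, and interact over a finite range. They proved that every solution with an admissible initial state exists for all time and remains admissible, that the inputs are bounded in terms of the initial energy, that the speeds converge to the set-point, and that the orientations and the inputs converge to zero. We give one short proof for both families, under the original assumptions. Truncating the longitudinal gaps at the interaction range does not change the feedback, but it turns each sublevel set of the energy into a relatively compact set. The input bounds follow at once, and one application of the Arzel\`a--Ascoli theorem gives all the limits. The feedback laws are never differentiated.
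\end{abstract}

\begin{keyword}
Cruise Controllers, Lane-Free Roads, Lyapunov Functions, Compactness
\end{keyword}
\end{frontmatter}

\section{Introduction}

A cruise controller for a lane-free road has two tasks. It must keep the vehicles apart, on the road and within the speed limits, and it must bring them to a steady motion at a prescribed speed. Karafyllis, Theodosis and Papageorgiou achieved both for identical vehicles in \cite{KTP21}, using the mechanical energy as a Lyapunov function. In \cite{KTP22} they allowed different vehicle sizes and viscous coupling, and obtained two families of feedback laws: the Newtonian Cruise Controller (NCC) and the Pseudo-Relativistic Cruise Controller (PRCC). Theorems 1 and 2 of \cite{KTP22} state that these families perform both tasks.

The difficulty in these theorems is a lack of compactness. The energy does not bound the gaps between vehicles, which is the reason given in \cite[Remark 2(iii)]{KTP21} for not using LaSalle's invariance principle. The proofs in \cite{KTP22} treat the two families separately. Each one estimates the inputs term by term, bounds the time derivative of the dissipation rate, and then bounds the time derivatives of the inputs, so that Barbalat's lemma can be applied in two rounds. Barbalat's lemma also underlies the later results for ring-roads \cite{TKP22} and for a related controller \cite{KTP23}, as well as the account in the survey \cite{KTPK24}. For vehicles on a single line with inviscid Newtonian control, the gaps were shown to be bounded, and LaSalle's principle was then applied \cite{KTP21b}.

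In this paper, we prove both theorems of \cite{KTP22} together, without those estimates and without bounding the gaps. The controllers cannot distinguish between two longitudinal gaps that exceed the interaction range. We therefore truncate the gaps at this range. On each sublevel set of the energy, the feedback then becomes a continuous function on a compact set (Lemma 2), so it is bounded and uniformly continuous. This yields the input bounds and global existence. It also makes the time translates of the speeds and orientations relatively compact in the $C^1$ norm. Dissipation (Lemma 1) leaves only one possible limit, a constant, and $C^1$ convergence to this constant contains all four limits in the theorems. The model is recalled in Section 2, the results are stated in Section 3, and the proofs occupy Section 4.

The controllers, the energies, the dissipation inequality and the bound \eqref{gain} on the Newtonian gain are due to \cite{KTP21,KTP22}; we reprove all that we use. Continuing a solution by means of a bound for the vector field on sublevel sets is the idea of \cite[Theorem 1]{KTP23}. Passing to limits of time translates is the classical device behind invariance principles \cite{LaSalle,Dafermos}. Our contribution is the truncation that makes this device available here, together with a common treatment of the two families. Apart from local existence and uniqueness for ODEs, the only theorem we invoke is that of Arzel\`a and Ascoli: a uniformly bounded, equicontinuous sequence of functions $[0,1]\to\R^k$ has a uniformly convergent subsequence.

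\textbf{Notation.} We write $\R_+=[0,+\infty)$. The indices $i,j$ run over $1,\dots,n$, and $i\ne j$ in any doubly indexed quantity. A prime denotes the derivative of a function of one variable, and a dot denotes the time derivative along a solution.

\section{Vehicular Model Description}

Fix $a>0$, a speed limit $\vm$, a set-point $v^*\in(0,\vm)$, and an angle $\varphi\in(0,\pi/2)$ with $\cos\varphi>v^*/\vm$. Vehicle $i$ has position $(x_i,y_i)$, orientation $\theta_i$ and speed $v_i$. With the angular speed $u_i$ and the acceleration $F_i$ as inputs, the bicycle kinematic model reads
\begin{equation}\label{model}
\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=u_i,\qquad \dot v_i=F_i .
\end{equation}
Given constants $p_{i,j}=p_{j,i}\ge1$ and $L_{i,j}=L_{j,i}>0$, put $d_{i,j}=\sqrt{(x_i-x_j)^2+p_{i,j}(y_i-y_j)^2}$. The admissible states $w=(x,y,\theta,v)\in\R^{4n}$ form the open set
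\begin{equation}\label{Omega}
\Omega=\bigl\{w:\ |y_i|<a,\ \ |\theta_i|<\varphi,\ \ 0<v_i<\vm,\ \ d_{i,j}>L_{i,j}\ \text{ for all } i,j\bigr\}.
\end{equation}
We use the abbreviations
\[
\xi=v\cos\theta-v^*,\qquad \eta=v\sin\theta,\qquad c(\theta)=\vm\cos\theta-v^*
\]
for a single vehicle, and write $\xi_i,\eta_i$ for the values at $(v_i,\theta_i)$. Note that $c(\theta)>0$ for $|\theta|\le\varphi$, and that
\begin{equation}\label{ends}
\xi=-v^*\ \text{ when } v=0,\qquad \xi=c(\theta)\ \text{ when } v=\vm .
\end{equation}

\section{Two Families of Cruise Controllers}

\subsection{Preliminaries}

The following assumptions are those of \cite{KTP22} and hold throughout. The constants satisfy $A>0$, $b>1-v^*/\vm$ and $\lambda>\max L_{i,j}$.
\begin{itemize}
\item[(A1)] $V_{i,j}=V_{j,i}:(L_{i,j},+\infty)\to\R_+$ is $C^2$ and tends to $+\infty$ at $L_{i,j}$, and $\kappa_{i,j}=\kappa_{j,i}:(L_{i,j},+\infty)\to\R_+$ is $C^1$. Both vanish on $[\lambda,+\infty)$.
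\item[(A2)] $U_i:(-a,a)\to\R_+$ is $C^2$, tends to $+\infty$ at $\pm a$, and $U_i(0)=0$.
\item[(A3)] For $l=1,2$, the functions $f_l,g_l:\R\to\R$ are $C^1$, with $g_l'>0$, $f_l(0)=0$ and $sf_l(s)>0$ for $s\ne0$.
\end{itemize}
The potential energy is $P=\sum_iU_i(y_i)+\sum_{i<j}V_{i,j}(d_{i,j})$. Adding viscous terms to $\partial P/\partial x_i$ and $\partial P/\partial y_i$ gives
\begin{align}
\Lambda_i&=\sum_{j\ne i}V_{i,j}'(d_{i,j})\frac{x_i-x_j}{d_{i,j}}
+\sum_{j\ne i}\kappa_{i,j}(d_{i,j})\bigl(g_1(v^*+\xi_i)-g_1(v^*+\xi_j)\bigr),\label{Lam}\\
M_i&=U_i'(y_i)+\sum_{j\ne i}p_{i,j}V_{i,j}'(d_{i,j})\frac{y_i-y_j}{d_{i,j}}
+\sum_{j\ne i}\kappa_{i,j}(d_{i,j})\bigl(g_2(\eta_i)-g_2(\eta_j)\bigr).\label{M}
\end{align}
We write both families in one form. The energy is
\begin{equation}\label{E}
E(w)=P+\sum_iT(v_i,\theta_i),\qquad
T(v,\theta)=\frac{m(v)}2\bigl(\xi^2+b\eta^2\bigr)+\left(\frac A{\cos\theta-\cos\varphi}-\frac A{1-\cos\varphi}\right),
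\end{equation}
and the feedback is
\begin{equation}\label{fb}
F_i=-\frac{D_i+\Lambda_i}{q(v_i,\theta_i)},\qquad
u_i=-\frac{v_i}{\beta(v_i,\theta_i)}\Bigl(f_2(\eta_i)+M_i+\alpha(v_i,\theta_i)F_i\Bigr),
\end{equation}
where
\begin{equation}\label{beta}
\beta(v,\theta)=\frac A{(\cos\theta-\cos\varphi)^2}+v\,m(v)\bigl(v^*+(b-1)v\cos\theta\bigr).
\end{equation}
The weight $m>0$, the coefficients $q,\alpha$ and the damping term $D_i$ depend on the family. The condition on $b$ gives $v^*+(b-1)v\cos\theta\ge v^*(1-v/\vm)\ge0$ for $0\le v\le\vm$ and $|\theta|<\varphi$, so $\beta$ is positive wherever it is used below.

\subsection{Newtonian Cruise Controller (NCC)}

Let $\mu_1,\mu_2>0$, and let $r\in C^1(\R)$ satisfy $r(s)\ge\max\{0,s\}$. The NCC is \eqref{fb} with $f_1(s)=\mu_2s$, $f_2(s)=\mu_1s$ and
\begin{equation}\label{NCC}
m=1,\quad q=\cos\theta,\quad \alpha=b\sin\theta,\quad D_i=k_i\xi_i,\quad
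k_i=\mu_2+\frac{\Lambda_i+r(-\Lambda_i)}{v^*}+\frac{r(-\Lambda_i)}{c(\theta_i)} .
\end{equation}
Since $1/v^*+1/c(\theta)=\vm\cos\theta/(v^*c(\theta))$, this is the controller (18)--(22) of \cite{KTP22}, and $E$ is the function denoted there by $H$. Both fractions in $k_i$ are non-negative. The first is at least $\Lambda_i/v^*$, and the second is at least $-\Lambda_i/c(\theta_i)$. Hence, for any real $\Lambda_i$ and $|\theta_i|<\varphi$,
\begin{equation}\label{gain}
k_i\ge\mu_2+\max\bigl\{0,\ \Lambda_i/v^*,\ -\Lambda_i/c(\theta_i)\bigr\}.
\end{equation}
The functions $q,\alpha,\beta$ are smooth, with $q,\beta>0$, for $|\theta|<\varphi$ and $v$ in the \emph{closed} interval $[0,\vm]$.

\subsection{Pseudo-Relativistic Cruise Controller (PRCC)}

The PRCC is \eqref{fb} with arbitrary $f_1,f_2$ as in (A3) and
\begin{equation}\label{PRCC}
m=\frac1{v(\vm-v)},\quad
q=\frac{m^2}2\bigl(v\,c(\theta)+v^*(\vm-v)\bigr),\quad
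\alpha=\frac{m^2}2\,b\,\vm v\sin\theta,\quad D_i=f_1(\xi_i).
\end{equation}
This is the controller (28)--(34) of \cite{KTP22}, and $E$ is the function denoted there by $H_R$. The functions $q,\alpha,\beta$ are smooth, with $q,\beta>0$, for $|\theta|<\varphi$ and $0<v<\vm$.

\subsection{Properties Shared by the Two Families}

The first lemma expresses the dissipation of energy. Define the continuous function
\[
W(\theta,v)=\sum_i\bigl(\xi_if_1(\xi_i)+\eta_if_2(\eta_i)\bigr)\ge0 .
\]

\noindent\textbf{Lemma 1:} \textit{For both families, $\dot E\le-W(\theta,v)$ along every solution of \eqref{model}, \eqref{fb} in $\Omega$.}

\medskip
The second lemma supplies the compactness. Define the truncated gaps and the truncated state by
\[
\sigma_{i,j}=\max\bigl\{-\lambda,\min\{\lambda,x_i-x_j\}\bigr\},\qquad
z(w)=\bigl((\sigma_{i,j})_{i\ne j},\,y,\,\theta,\,v\bigr).
\]
The map $z$ is Lipschitz on all of $\R^{4n}$. The quantity $\hat d_{i,j}=\sqrt{\sigma_{i,j}^2+p_{i,j}(y_i-y_j)^2}$ is a continuous function of $z$, and $\hat d_{i,j}\le d_{i,j}$. For $s\ge0$, let
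\[
\Omega_s=\{w\in\Omega:E(w)\le s\},\qquad K_s=\text{the closure of } z(\Omega_s).
\]
These sets are non-empty, since $E=0$ at the state with $x_i=i\lambda$, $y_i=\theta_i=0$ and $v_i=v^*$.

\medskip
\noindent\textbf{Lemma 2:} \textit{For both families and every $s\ge0$, the set $K_s$ is compact and the following hold.
\begin{itemize}
\item[(a)] On $K_s$ we have $|y_i|<a$, $|\theta_i|<\varphi$, $\hat d_{i,j}>L_{i,j}$ and $0\le v_i\le\vm$. For the PRCC, $0<v_i<\vm$.
\item[(b)] There are continuous functions $\hat F_i,\hat u_i:K_s\to\R$ such that $F_i=\hat F_i\circ z$ and $u_i=\hat u_i\circ z$ on $\Omega_s$.
\item[(c)] For the NCC, $\hat F_i>0$ at the points of $K_s$ with $v_i=0$, and $\hat F_i<0$ at those with $v_i=\vm$.
\end{itemize}}

\subsection{Main Results}

The next two statements are Theorems 1 and 2 of \cite{KTP22}, under the assumptions listed above.

\medskip
\noindent\textbf{Theorem 1 (PRCC):} \textit{For each $w_0\in\Omega$, the system \eqref{model}, \eqref{fb}, \eqref{PRCC} has a unique solution with $w(0)=w_0$. It exists and lies in $\Omega$ for all $t\ge0$, and for every $i$,
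\begin{equation}\label{limits}
v_i(t)\to v^*,\qquad \theta_i(t)\to0,\qquad F_i(t)\to0,\qquad u_i(t)\to0\qquad\text{as } t\to+\infty .
\end{equation}
There are non-decreasing functions $Q_F,Q_u:\R_+\to\R_+$, independent of $w_0$, such that
\begin{equation}\label{bounds}
\max_i|F_i(t)|\le Q_F(E(w_0)),\qquad \max_i|u_i(t)|\le Q_u(E(w_0))\qquad\text{for all } t\ge0 .
\end{equation}}

\noindent\textbf{Theorem 2 (NCC):} \textit{All conclusions of Theorem 1 hold for the system \eqref{model}, \eqref{fb}, \eqref{NCC}, with $E$ the Newtonian energy.}

\medskip
\noindent\textbf{Remarks:}
\begin{enumerate}
\item The proofs in \cite{KTP22} also produce closed-form expressions for $Q_F$ and $Q_u$. We define them instead as the suprema \eqref{Q}. These are the smallest possible choices: if a non-decreasing $Q$ satisfies the first bound in \eqref{bounds}, then taking $t=0$ gives $|F_i(w)|\le Q(s)$ on $\Omega_s$, and likewise for $u_i$.
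\item We never differentiate $V_{i,j}'$, $U_i'$, $\kappa_{i,j}$, $f_l$, $g_l$ or $r$. The same proof therefore works when these functions are only locally Lipschitz, with $g_l$ non-decreasing in place of $g_l'>0$ and the other assumptions unchanged. For instance, $r(s)=\max\{0,s\}$ is allowed.
\end{enumerate}

\section{Proofs}

\noindent\textbf{Proof of Lemma 1:} We have $\partial_v\xi=\cos\theta$, $\partial_v\eta=\sin\theta$, $\partial_\theta\xi=-\eta$ and $\partial_\theta\eta=v\cos\theta$. Hence
\[
\partial_\theta T=\beta\sin\theta,\qquad
\partial_vT=\Bigl(m\cos\theta+\frac{m'}2\xi\Bigr)\xi+b\Bigl(m\sin\theta+\frac{m'}2\eta\Bigr)\eta=q\,\xi+\alpha\,\eta .
\]
The last equality uses $m'=0$ for the NCC and $m'=(2v-\vm)m^2$ for the PRCC. Substituting \eqref{fb}, we see that the terms with $\alpha$ cancel:
\[
\frac d{dt}T(v_i,\theta_i)=(q\,\xi_i+\alpha\,\eta_i)F_i+\beta\,u_i\sin\theta_i
=-\xi_i(D_i+\Lambda_i)-\eta_i\bigl(f_2(\eta_i)+M_i\bigr).
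\]
Since $P$ depends on $x$ only through differences, $\sum_i\partial P/\partial x_i=0$. Thus $\dot P=\sum_i(\xi_i\,\partial P/\partial x_i+\eta_i\,\partial P/\partial y_i)$, which cancels the potential parts of $\Lambda_i$ and $M_i$. Pairing the viscous terms $(i,j)$ and $(j,i)$, we obtain
\begin{align*}
\dot E=&-\sum_i\bigl(\xi_iD_i+\eta_if_2(\eta_i)\bigr)\\
&-\sum_{i<j}\kappa_{i,j}(d_{i,j})\Bigl[(\xi_i-\xi_j)\bigl(g_1(v^*+\xi_i)-g_1(v^*+\xi_j)\bigr)+(\eta_i-\eta_j)\bigl(g_2(\eta_i)-g_2(\eta_j)\bigr)\Bigr].
\end{align*}
The square bracket is non-negative because $g_1,g_2$ are non-decreasing. Finally, $\xi_iD_i\ge\xi_if_1(\xi_i)$. This is an equality for the PRCC, and it follows from $k_i\ge\mu_2$ for the NCC. $\triangleleft$

\medskip
\noindent\textbf{Proof of Lemma 2:} The set $z(\Omega)$ is bounded, so $K_s$ is compact. The variable $x$ enters \eqref{Lam}--\eqref{fb} only through pair terms that contain one of the factors $V_{i,j}(d_{i,j})$, $V_{i,j}'(d_{i,j})$, $\kappa_{i,j}(d_{i,j})$. On $\Omega$, each such term is unchanged when we replace
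\begin{equation}\label{replace}
x_i-x_j\ \text{ by }\ \sigma_{i,j}\qquad\text{and}\qquad d_{i,j}\ \text{ by }\ \hat d_{i,j}.
\end{equation}
Indeed, if $|x_i-x_j|\le\lambda$, the replacement does nothing. Otherwise $d_{i,j}\ge\hat d_{i,j}\ge\lambda$, and by (A1) the term is zero both before and after.

(a) All summands of $E$ are non-negative, so each is at most $s$ on $\Omega_s$. This applies to $U_i(y_i)$, to $V_{i,j}(\hat d_{i,j})$ and to the angular part of $T(v_i,\theta_i)$. These blow up as $|y_i|\to a$, $\hat d_{i,j}\to L_{i,j}$ and $|\theta_i|\to\varphi$, respectively, so the three strict inequalities survive on the closure $K_s$. So does $0\le v_i\le\vm$. For the PRCC we also have $\xi_i^2\le2s\,v_i(\vm-v_i)$ on $\Omega_s$, and hence on $K_s$. By \eqref{ends}, this excludes $v_i=0$ and $v_i=\vm$.

(b) Define $\hat F_i,\hat u_i$ by making the replacement \eqref{replace} in the feedback laws. By (a), at every point of $K_s$ each function in these formulas is evaluated inside its domain, and the denominators $\hat d_{i,j}$, $c$, $q$, $\beta$ are positive. Thus $\hat F_i,\hat u_i$ are continuous on $K_s$.

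(c) By \eqref{ends} and \eqref{gain}, $\hat F_i\cos\theta_i=k_iv^*-\Lambda_i\ge\mu_2v^*>0$ when $v_i=0$. Similarly, $\hat F_i\cos\theta_i=-k_ic(\theta_i)-\Lambda_i\le-\mu_2c(\theta_i)<0$ when $v_i=\vm$. $\triangleleft$

\medskip
\noindent\textbf{Proof of Theorems 1 and 2:} \emph{Bounds.} The functions
\begin{equation}\label{Q}
Q_F(s)=\sup_{w\in\Omega_s}\max_i|F_i(w)|,\qquad Q_u(s)=\sup_{w\in\Omega_s}\max_i|u_i(w)|
\end{equation}
are non-decreasing, and they are finite by Lemma 2(b) and the compactness of $K_s$. The closed-loop vector field is locally Lipschitz on $\Omega$, so there is a unique maximal solution $w:[0,t_{\max})\to\Omega$ with $w(0)=w_0$. Put $s=E(w_0)$. By Lemma 1 the solution stays in $\Omega_s$, which proves \eqref{bounds} on $[0,t_{\max})$. In particular, $\dot w$ is bounded, so $w$ is Lipschitz in $t$.

\emph{Global existence.} Suppose that $t_{\max}<+\infty$. Then $w(t)$ has a limit $\bar w\in\R^{4n}$ as $t\to t_{\max}$, and $z(\bar w)\in K_s$. By Lemma 2(a) and $d_{i,j}\ge\hat d_{i,j}$, the point $\bar w$ satisfies all inequalities in \eqref{Omega}, except that for the NCC a speed $\bar v_i$ might equal $0$ or $\vm$. If $\bar v_i=0$, then $\dot v_i(t)\to\hat F_i(z(\bar w))>0$ by Lemma 2(b),(c). So $v_i$ is positive and increasing near $t_{\max}$, and it cannot tend to $0$. The case $\bar v_i=\vm$ is symmetric. Hence $\bar w\in\Omega$, and the solution can be continued, a contradiction.

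\emph{Convergence.} Let $\gamma(t)=(\theta(t),v(t))$. It is Lipschitz and takes values in the box $B=[-\varphi,\varphi]^n\times[0,\vm]^n$. Its derivative $\dot\gamma=(\hat u,\hat F)\circ z\circ w$ is bounded and uniformly continuous on $\R_+$, because $z\circ w$ is Lipschitz and $\hat u,\hat F$ are continuous on the compact set $K_s$.

Take any sequence $t_k\to+\infty$. By the Arzel\`a--Ascoli theorem applied to $(\gamma,\dot\gamma)(t_k+\cdot)$, a subsequence of the translates $\gamma(t_k+\cdot)$ converges in $C^1([0,1])$ to some $\bar\gamma:[0,1]\to B$. The function $E(w(t))$ is non-negative and non-increasing, so it has a finite limit. Along the subsequence, Lemma 1 therefore gives
\[
\int_0^1W(\bar\gamma(t))\,dt=\lim_k\int_{t_k}^{t_k+1}W(\gamma(t))\,dt\le\lim_k\bigl(E(w(t_k))-E(w(t_k+1))\bigr)=0 .
\]
Thus $W\circ\bar\gamma\equiv0$. By (A3), $W$ vanishes only where $v_i\cos\theta_i=v^*$ and $v_i\sin\theta_i=0$ for all $i$. The only such point of $B$ is $\gamma^*=(0,\dots,0,v^*,\dots,v^*)$, so $\bar\gamma$ is the constant $\gamma^*$. Since the convergence is in $C^1$, we get $\gamma(t_k)\to\gamma^*$ and $\dot\gamma(t_k)\to0$ along the subsequence. The sequence $t_k$ was arbitrary, so $\gamma(t)\to\gamma^*$ and $\dot\gamma(t)\to0$ as $t\to+\infty$. This is \eqref{limits}. $\triangleleft$

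\section{Conclusions}

Both theorems of \cite{KTP22} follow from the energy inequality and one compactness statement, which holds because the interaction range is finite. Beyond the energy computation, the two families differ only at the speed limits: the PRCC has infinite energy there, while the NCC has a vector field that points inward. As in \cite{KTP22}, no rate of convergence is obtained, and the relative positions are not shown to converge. The macroscopic models of that paper are not considered here.

\end{document}
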